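# How Many Targets Can Be Chosen in the Zero-Temperature Spin Model of Spatial Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spin model of spatial decision-making, an animal follows a compromise between identical targets and discards options at successive bifurcations. We ask which targets can be the one that remains. We study mean-field trajectories at zero temperature, for point targets in the plane with no three on a line, and let the spin groups relax one at a time at each bifurcation. The animal starts undecided among at least three targets, or between two that have no other target between their bearings. When the angular distortion exponent satisfies $\nu_*\le\nu\le1$, with $\nu_*\approx0.278$, a target can be chosen from some such start if and only if it is a corner of the convex hull with exterior angle greater than $\pi2^{-1/\nu}$. However many targets are offered, at most three can therefore be chosen with a Euclidean encoding of space, and at most seven at the experimentally fitted value $\nu=1/2$. Both bounds are attained, and below $\nu_*$ there is no bound. For the Euclidean encoding and a fixed arrangement of at least four targets, obtuse corners and interior targets remain excluded at small positive temperature. For the Euclidean master equation at zero temperature, we also show that in a large uniform random cloud in a disc, with high probability, no target is reached from almost any starting point, even through infinitely many bifurcations.

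## I. Introduction

An animal that approaches several equally attractive targets first moves in an averaged direction, and then turns abruptly as options are abandoned. Sridhar et al. [1] observed this in flies, locusts and zebrafish. They described it by a spin model, developed from [2], in which each target is represented by a group of spins. Groups with similar bearings excite each other, and groups with very different bearings inhibit each other. The angle at which excitation turns into inhibition is set by a distortion exponent $\nu$. The value $\nu=1$ is Euclidean, while the experiments gave $\nu\approx1/2$.

Gorbonos, Gov and Couzin [3] studied the mean-field (MF) trajectories of this model for two, three and four targets. Their examples show that identical targets need not be equally available. In one arrangement the central target is approached only through infinitely many bifurcations. In another, the trajectories form loops and miss two of the four targets, which become accessible when $\nu$ is lowered. More recently, Strickland and Bernoff [4] extended the model to targets of finite size, gave a Lyapunov function for it, and compared the bifurcations for two and three targets. Salahshour and Couzin [5] analyzed binary choice in a related theory based on harmonic decision landscapes. To our knowledge, no criterion is known for which targets of a general arrangement can be selected.

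This leaves several questions. Which property of a target allows it to be chosen? Does the number of such targets grow as more are offered? How much is gained by distorting the angles?

Here we answer these questions at zero temperature. We use "chosen" in the sense of the decision solutions of [3]: a single spin group remains active. Our trajectories differ from those of [3] in one respect. There, every stable solution at a bifurcation point is drawn as an outgoing branch. Here we keep the branches into which the spins can relax, motivated by the finding in [3] that simulations use only the exits nearest to the old state. With this rule, and unless the distortion is very strong, the model has a finite capacity that depends only on $\nu$. We then examine how far the restriction survives noise and infinite series of bifurcations. The longer proofs are in the appendix.

## II. The spin model

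There are $k\ge3$ point targets in the plane, and **throughout we assume that no three are collinear**. From the position $x$ of the animal, target $i$ is seen along the unit vector $\hat p_i$, and $\theta_{ij}\in[0,\pi]$ is the angle between $\hat p_i$ and $\hat p_j$. The couplings are $J_{ij}=J(\theta_{ij})$, where

$$J(\theta)=\cos\tilde\theta,\qquad \tilde\theta=\pi(\theta/\pi)^\nu,\qquad 0<\nu\le1. \tag{1}$$

The function $J$ decreases strictly from $1$ to $-1$, satisfies $J(\theta)\le\cos\theta$, and vanishes at

$$\theta_0=\pi\,2^{-1/\nu}. \tag{2}$$

Let $m_i$ be the fraction of group $i$ that is on. In the notation of [3], $m_i=kn_i$ and $\bar v=1$. The master equation and the direction of motion are

$$\dot m_i=\sigma(h_i)-m_i,\qquad h=Jm,\qquad \sigma(h)=\frac1{1+e^{-2h/T}},\qquad \vec V=\sum_i m_i\hat p_i . \tag{3}$$

At $T=0$, a state is a set $S$ of active groups. The other groups are silent. We write

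$$h_i^S=\sum_{j\in S}J_{ij},\qquad \vec V_S=\sum_{j\in S}\hat p_j,\qquad Q(S)=\sum_{i\in S}h_i^S .$$

The energy is proportional to $-Q$. The state is *stable* if $h_i^S>0$ for $i\in S$ and $h_i^S<0$ for $i\notin S$. It is a *compromise* if $|S|\ge2$, and a *decision* if $|S|=1$.

## III. Mean-field trajectories and the last bifurcation

An MF trajectory follows $\vec V_S$ while $S$ is stable. We parametrize it by length, and it ends if it arrives at a target. A *bifurcation point* is reached when one of the fields vanishes. The spins then relax at fixed $x$.

At $T=0$, Eq. (3) gives $\dot h=h^S-h$, where $S$ is the current set of positive fields. The signs with which a field can cross zero give the flip rule:

$$j\notin S\text{ may switch on if }h_j^S\ge0,\qquad j\in S\text{ may switch off if }h_j^S\le0. \tag{4}$$

An *avalanche* is a sequence of such flips, made one group at a time until the state is stable. This is the usual zero-temperature dynamics of a slowly driven spin system [6]. We allow every order of flips, and the different outcomes are the outgoing branches.

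A decision $\{A\}$ is final. The animal walks straight to $A$, and none of the angles $\theta_{Aj}$ decreases on the way.

The *wedge* of a pair $\{A,B\}$ is the closed sector of directions, of opening $\theta_{AB}<\pi$, bounded by $\hat p_A$ and $\hat p_B$. It is *empty* if it contains the bearing of no other target. An *admissible start* is a stable state with at least three active groups, or a stable pair with an empty wedge. Every distant start is admissible, since far from the targets all couplings are positive and all groups are active. We say that $A$ *can be chosen* if some MF trajectory with an admissible start enters the decision $\{A\}$.

### A. The energy of an avalanche

It is well known that flips of the form (4) lower the energy [7]. Because $J_{jj}=1$, here they lower it by a definite amount:

$$Q(S\cup\{j\})=Q(S)+2h_j^S+1,\qquad Q(S\setminus\{j\})=Q(S)-2h_j^S+1. \tag{5}$$

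Each flip therefore raises $Q$ by at least one. In particular, avalanches terminate.

**Proposition 1.** *For every $\nu$, the decision $\{A\}$ can be entered only from a pair $\{A,B\}$, at a point of the open segment $AB$.*

*Proof.* At the bifurcation point the old state $S$ has $h_i^S\ge0$ for $i\in S$, so $Q(S)\ge0$. The decision has $Q=1$. By (5), the avalanche consists of one flip and $Q(S)=0$. Thus $S=\{A,B\}$ and $2+2J_{AB}=0$, which means $\theta_{AB}=\pi$. $\square$

The last step of a decision is thus always binary.

### B. Which targets can be chosen

It remains to find the segments that a pair can reach. Define $\nu_*\approx0.278$ as the root in $(0,1/2)$ of the decreasing function

$$f(\nu)=1+J(2\theta_0)+J(4\theta_0)=1+\cos(2^{\nu-1}\pi)+\cos(2^{2\nu-1}\pi). \tag{6}$$

**Proposition 2.** *Let $T=0$ and $\nu_*\le\nu\le1$. On a trajectory with an admissible start, every stable pair has an empty wedge.*

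As the animal approaches the segment $AB$, the wedge opens into the half-plane beyond it. So $AB$ must be an edge of the convex hull of the targets. This leads to our main result, which is proved together with Proposition 2 in Appendix A.

**Theorem 1.** *Let $T=0$ and $\nu_*\le\nu\le1$. A target can be chosen if and only if it is a corner of the convex hull with exterior angle greater than $\theta_0$. Each such corner is chosen on a branch from every start in some nonempty open set of admissible starts.*

The criterion does not involve the number or the positions of the targets inside the hull. The starts used for the "if" part are pairs near an edge. We do not claim that every such corner is accessible from far away.

### C. Three and four targets

For $\nu=1$, Theorem 1 selects exactly the acute corners. It can be applied to the arrangements of [3].

- For targets at $(4.33,\pm2.5)$ and $(5,0)$, the exterior angle at the central target is $30^\circ$. This target cannot be chosen at $\nu=1$ or at $\nu=1/2$. In both cases [3] found an infinite series of bifurcations in front of it.
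- For targets at $(-3.4,\pm12)$ and $(20,0)$, that angle is $126^\circ$, and the central target can be chosen. Trajectories that reach it were found in [3].
- For targets at $(0,\pm5)$ and $(3,\pm3)$, the two middle corners have exterior angle $56^\circ$. They are excluded at $\nu=1$ and become available for $\nu\lesssim0.6$. These are the two targets missed by the loops in [3].

The agreement is qualitative, since those trajectories were computed at $T=0.2$ with all stable branches.

## IV. The capacity of a non-Euclidean encoding

Let the *capacity* $K(\nu)$ be the supremum, over all $k$ and all arrangements, of the number of targets that can be chosen at $T=0$.

**Theorem 2.**

$$K(\nu)=\begin{cases}\lceil 2^{1+1/\nu}\rceil-1,&\nu_*\le\nu\le1,\\[2pt] \infty,&0<\nu<\nu_*.\end{cases} \tag{7}$$

The exterior angles of a convex polygon add up to $2\pi$, so fewer than $2\pi/\theta_0=2^{1+1/\nu}$ of them exceed $\theta_0$. A regular polygon attains the bound. Together with Theorem 1, this proves the first line. In particular,

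$$K(1)=3,\qquad K(1/2)=7 .$$

At $\nu=1/2$ every vertex of a regular heptagon can be chosen, and no vertex of a regular octagon can.

The second line is proved in Appendix B. Below $\nu_*$, a triple can decay into a pair that is wide enough to inhibit the targets lying between its members. The connection with the convex hull is then lost.

## V. Comparison with positive temperature

Let $0<T<1/2$. The Jacobian of (3) is $DJ-I$, where $D_{ii}=\sigma'(h_i)$ is diagonal. It is similar to the symmetric matrix $D^{1/2}JD^{1/2}-I$. Call a steady state *weakly stable* if no eigenvalue is positive. The diagonal entries then give

$$\sigma'(h_i)\le1,\qquad \min(m_i,1-m_i)\le T,\qquad |h_i|\ge h_*\equiv T\operatorname{arccosh}\frac1{\sqrt{2T}} . \tag{8}$$

The active set $S=\{i:h_i>0\}$ is therefore constant along a continuous branch of weakly stable states.

An MF trajectory now follows such branches and jumps between them at fixed $x$. A jump follows an orbit of (3), or a finite chain of orbits joined at steady states. Admissible starts are defined by the active set as before, and the chosen target is that of the first decision state.

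For $\nu<1$ we must avoid one degeneracy. Call $x$ a *triple tie* if some $S$ with $|S|\ge2$ has $h_i^S\ge0$ on $S$ and $h_i^S\le0$ off $S$, with at least three equalities. If $x$ is a target, any bearing is allowed for that target.

**Theorem 3.** *Fix an arrangement of $k\ge4$ targets.*

*(a) For $\nu=1$ and all sufficiently small $T>0$, only hull corners with exterior angle at least $\theta_0$ can be chosen.*

*(b) Fix $1/2\le\nu<1$ and $d>0$. For all sufficiently small $T>0$, the same holds for trajectories whose jumps occur at distance at least $d$ from every triple tie.*

The proof is in Appendix C. It uses Eq. (3) directly and does not assume that groups flip one at a time. A triple tie imposes three equations on two coordinates, so we expect typical arrangements to have none. We have not proved this.

For $\nu=1$ there is also a weaker bound that needs no assumption on the branching rule. It applies to the full bifurcation trees of [3].

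**Proposition 3.** *For $\nu=1$ and $0<T<1/2$, at most $\pi/\arcsin h_*$ targets have a weakly stable decision state anywhere in the plane. At $T=0.2$ this is at most $15$ targets.*

*Proof.* Here $h_j=\vec V\cdot\hat p_j$. In a decision for $A$ we have $|\vec V|^2=\sum_jm_jh_j\le h_A\le|\vec V|$, so $|\vec V|\le1$. By (8), the heading $\hat e=\vec V/|\vec V|$ satisfies $\hat e\cdot\hat p_A\ge h_*$, and $\hat e\cdot\hat p_j\le-h_*$ for $j\ne A$. Hence $A$ is the unique extreme target in every direction at an angle less than $\arcsin h_*$ from $\hat e$. These arcs of directions are disjoint for different targets. $\square$

## VI. Arrival without a decision

A target that cannot be chosen might still be reached. A compromise could run into it, or infinitely many bifurcations could accumulate at it, as in the self-similar trajectories of [3]. We now show that these routes do not recover the targets of a random cloud.

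Let $\nu=1$ and $T=0$, and take the flips in the order given by the master equation, which becomes $d\vec V/dt=\vec V_S-\vec V$. Write the heading as $\hat e=(\cos\psi,\sin\psi)$. The targets ahead of the animal are active and those behind it are silent. The *torque* $\vec V_S\cdot\hat e^\perp$ vanishes between bifurcations. During an avalanche, $\psi$ turns continuously in the direction of the torque, and targets flip as they pass abeam. When a pair reaches a hull edge, where $\vec V=0$, the turn starts from the outward normal and may go either way.

**Theorem 4.** *For these trajectories, let $k$ targets be independent and uniform in a disc. With probability $1-O(k^{-1/6})$, the following holds. From almost every position, and every compromise that is stable there, all branches have infinite length and never arrive at a target.*

The proof is in Appendix D. Its main step shows that bifurcations can accumulate at a target only if the torques of all the other targets nearly balance over a wide range of headings.

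## VII. Discussion

The restriction on choice has three steps. An avalanche releases so much energy that a decision can follow only from two exactly opposed targets. For $\nu\ge\nu_*$, such a pair must span an edge of the hull. Finally, the animal that turns along this edge recruits the next corner, unless the hull bends away by more than the excitation angle $\theta_0$.

This gives a quantitative form to the proposal of [3] that a non-Euclidean encoding improves decision-making. At zero temperature, changing $\nu$ from $1$ to $1/2$ raises the capacity from three to seven. The result also suggests an experiment: keep the number of targets fixed, flatten one corner, and look for the loss of straight final approaches to it.

We have treated identical point targets, slow motion and infinitely many spins. Targets of finite size [4], and noise that carries the spins over energy barriers, may open other routes to a decision. It also remains open which of the corners in Theorem 1 are accessible from a distant start.

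## Appendix

### A. Empty wedges and sharp corners

**Proof of Proposition 2.** We first show that a pair $\{A,B\}$ produced by an avalanche has $\theta\equiv\theta_{AB}\le2\theta_0$.

By (5), $2+2J(\theta)\ge1$, so $\tilde\theta\le2\pi/3$. The distorted value of $2\theta_0$ is $2^{\nu-1}\pi$, which exceeds $2\pi/3$ when $\nu\ge1/2$. This settles that range.

Let $\nu_*\le\nu<1/2$. If the avalanche has two or more flips, then $J(\theta)\ge0$ and $\theta\le\theta_0$. Otherwise the old state was a triple $\{A,B,C\}$, since decisions are final. Its fields satisfy $h_C=0$ and $h_A,h_B\ge0$. As

$$h_A-h_C=J_{AB}-J_{BC},\qquad h_B-h_C=J_{AB}-J_{AC},$$

we may label the pair so that $\theta\le\theta_{AC}\le\theta_{BC}$. For three directions in the plane there are two cases.

- If $\theta_{BC}=\theta+\theta_{AC}$, then $\theta>2\theta_0$ would give $0=h_C<f(\nu)\le0$.
- If the three angles add up to $2\pi$, then $\theta_{AC},\theta_{BC}\ge\pi/2$. Their distorted values are at least $2^{-\nu}\pi>2\pi/3$. This gives $h_C<0$, so the case does not occur.

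Hence $\theta\le2\theta_0$. If a target $E$ were in the wedge, concavity of the distortion would give $\tilde\theta_{AE}+\tilde\theta_{EB}\le\pi$. Then $J_{AE}+J_{EB}\ge0$, contrary to stability. So the wedge is empty when the pair is formed. For an initial pair this holds by assumption.

During the subsequent motion, $E$ could enter the wedge only through $\hat p_E=\hat p_A$ or $\hat p_E=\hat p_B$. Its field there is $1+J_{AB}>0$, so the pair would already have lost stability. $\square$

**Proof of Theorem 1.** Suppose that $A$ is chosen. By Proposition 1, this happens at a point $y$ of an open segment $AB$, reached in the state $\{A,B\}$. The flow along $\hat p_A+\hat p_B$ conserves $|x-A|-|x-B|$, so the animal approaches $y$ from one side, along a hyperbola. A target on the other side of the line $AB$ would be in the wedge shortly before arrival. By Proposition 2 there is none, and $AB$ is a hull edge.

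Let $D$ be the other hull neighbor of $A$. Stability of $\{A\}$ gives $\theta_{AD}(y)>\theta_0$. The exterior angle of the hull at $A$ is also an exterior angle of the triangle $yAD$. It therefore exceeds the angle $\theta_{AD}(y)$ of that triangle.

Conversely, let $A$ have exterior angle greater than $\theta_0$, and let $AB$ be a hull edge. As $y\to A$ along this edge, $\theta_{AC}(y)\to\pi-\angle BAC>\theta_0$ for every other target $C$. So $\{A\}$ is stable on an open part of the edge. Fix $y$ in this part.

At interior points of the hull near $y$, the vector $\hat p_A+\hat p_B$ points almost along the outward normal. For $C\ne A,B$ we get

$$J_{AC}+J_{BC}\le(\hat p_A+\hat p_B)\cdot\hat p_C<0 .$$

The pair is thus stable there, and its wedge is empty. From all such points close enough to $y$, it reaches the edge near $y$. There $h_B=0$, and switching off $B$ gives the decision $\{A\}$. $\square$

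### B. Unbounded capacity below the threshold

Let $\nu<\nu_*$. The decreasing function $1+J(\theta)+J(2\theta)$ is positive at $2\theta_0$ and negative at $\pi/2$. Take $\theta$ slightly below its root. There is then a $\gamma$ slightly above the root such that

$$2\theta_0<\theta<\gamma<\pi/2,\qquad 1+J(\gamma)+J(\gamma+\theta)=0 .$$

Measure bearings from the upward vertical. Place $A$ and $B$ at unit distance from the origin, at bearings $\theta/2$ and $-\theta/2$. Place $C$ at a small distance $r$, at bearing $\theta/2+\gamma$. At the origin, the triple has

$$h_C=0,\qquad h_A=J(\theta)-J(\gamma+\theta)>0,\qquad h_B=J(\theta)-J(\gamma)>0 .$$

Its heading lies strictly between $\hat p_B$ and $\hat p_C$. The bearing of $C$ therefore increases at a rate proportional to $1/r$, while the other two rates are bounded. For small $r$, the field $h_C$ crosses zero downward with nonzero derivative. The triple just before the origin is thus an admissible start, and $C$ switches off at the origin.

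The pair $\{A,B\}$ now moves up the vertical axis. Below height $\sqrt r$ we have $\theta_{AC}\ge\gamma-o(1)$ as $r\to0$. From that height up to the segment $AB$, the bearing of $C$ is $\pi-o(1)$, so $\theta_{AC}\ge\pi/2-o(1)$. Also $\theta_{BC}\ge\theta_{AC}$. For small $r$, both members therefore inhibit $C$ throughout. The pair reaches the midpoint of $AB$, where $A$ can be chosen.

Along this whole trajectory, both vertical directions make an angle greater than $\theta_0$ with every active bearing, because $\theta/2>\theta_0$ and $\theta+\gamma<\pi$. Targets sufficiently far above or below stay silent. So if $n$ copies of the three targets are placed far apart on a vertical line, one target in each copy can be chosen.

The crossing at the origin is transversal, the subsequent hyperbola depends continuously on the data, and the other inequalities are strict. A small perturbation therefore removes all collinear triples and keeps the $n$ decisions. This completes the proof of Theorem 2. $\square$

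### C. Jumps at low temperature

We argue along sequences with $T\to0$, and pass to subsequences so that active sets are fixed and positions and bearings converge. If the limit position is a target, the limiting bearing of that target may be any unit vector. The quantities $h^S$, $\vec V_S$ and $Q$ refer to the limit. By (8), a weakly stable state tends to the indicator vector $\mathbf 1_S$, with $h_i^S\ge0$ on $S$ and $h_i^S\le0$ off $S$.

Put $y_i=\sigma(h_i)$, so that $\dot h=Jy-h$. Hopfield's function [8]

$$E=-\tfrac12\,y^{\mathsf T}Jy+\tfrac T2\sum_i\big[y_i\ln y_i+(1-y_i)\ln(1-y_i)\big]$$

satisfies $\dot E=-\sum_i\sigma'(h_i)\dot h_i^2\le0$. Hence

$$y^{\mathsf T}Jy\text{ decreases by at most }kT\ln2\text{ over any part of a jump.} \tag{A.1}$$

**Lemma 1.** *Suppose that the jumps change $S$ into $S'\neq S$, and that $M=\{j:h_j^S=0\}$ has at most two elements. Then $Q(S')\ge Q(S)+1$.*

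*Proof.* Let $m^0,h^0$ describe the old state. Fix $0<\delta<1/2$ with $|h_i^S|>2k\delta$ for $i\notin M$. Stop the jump when $\|m-m^0\|_\infty$ first equals $\delta$.

Until then, each field outside $M$ keeps its sign and has modulus at least $\delta$. For these groups $|m_i-m_i^0|\le\rho\equiv e^{-2\delta/T}$. The coordinate that moves by $\delta$ therefore belongs to $M$.

Write $M=\{j,l\}$, omitting $l$ if $|M|=1$. For $i\in M$, let $s_i=-1$ if $i\in S$ and $s_i=1$ otherwise. Put $a_i=s_i(m_i-m_i^0)\ge-T$ and $c=s_js_lJ_{jl}$. Then

$$s_j(h_j-h_j^0)=a_j+ca_l+O(\rho), \tag{A.2}$$

and likewise with $j$ and $l$ exchanged. Label the groups so that $a_j=\delta$ at the stop.

Suppose that $\lim c\ge0$. By (A.2), $y_j$ has flipped completely in the limit, while $y_l$ has flipped by some fraction $\beta\in[0,1]$. Thus

$$y^{\mathsf T}Jy\to Q(S)+1+\beta^2+2\beta\lim c\ \ge\ Q(S)+1 .$$

Suppose instead that $\lim c<0$. We claim that the jump cannot enter the quadrant $a_j,a_l\ge\sqrt\rho$ before the stop. On the face $a_j=\sqrt\rho\le a_l$, the right side of (A.2) is at most $\lambda\sqrt\rho$, for a fixed $\lambda\in(0,1)$. Since $\sigma'(h_j^0)\le1$ and $|\sigma''|\le2\sigma'/T$, we have $\sigma'\le1+o(1)$ within $\sqrt\rho$ of $h_j^0$. As $\sigma$ is increasing,

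$$\dot a_j=s_j[\sigma(h_j)-\sigma(h_j^0)]-a_j\le(\lambda-1+o(1))\sqrt\rho<0 .$$

The other face is symmetric, which proves the claim. At the stop we therefore have $a_l\to0$, $s_jh_j\to\delta$ and $s_lh_l\to\delta\lim c<0$. Only $y_j$ has flipped, and $y^{\mathsf T}Jy\to Q(S)+1$.

In both cases (A.1) finishes the proof. $\square$

**Lemma 2.** *Let $\nu=1$. If $\vec V_S\to0$ along a sequence of compromise steady states with active set $S$, at zero or positive temperature, then $S$ consists of the ends of a hull edge, and the limit position lies on that edge.*

*Proof.* A limit $\hat e$ of the headings has $\hat e\cdot\hat p_i\ge0$ on $S$ and $\hat e\cdot\hat p_i\le0$ off $S$. Since $\vec V_S=0$, the first inequalities are equalities. So $S$ lies on a supporting line of the hull through the limit position. It has exactly two members, and their bearings are opposite. $\square$

**Proof of Theorem 3.** Suppose that $A$ is chosen along a sequence $T\to0$. For small $T$ the active set is never empty. Otherwise (8) would give $h_i\ge-kT$, and so $m_i\ge1/(1+e^{2k})>T$. The first decision is therefore entered by a jump from a compromise $S$. We show that $S$ is a hull edge containing $A$, with the limit position on it.

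*(a) The case $\nu=1$.* If $\vec V_S\ne0$, the targets in $M$ lie on the line through the limit position perpendicular to $\vec V_S$. So $|M|\le2$, and Lemma 1 gives $1\ge|\vec V_S|^2+1$, which is impossible. By Lemma 2, $S=\{B,C\}$ is a hull edge.

The new state requires $\hat p_A\cdot\hat p_j\le0$ for $j\ne A$. If $A\notin S$, this makes $\hat p_A$ the inward normal of the edge. A fourth target then has $\hat p_A\cdot\hat p_j>0$, a contradiction.

*(b) The case $1/2\le\nu<1$.* The hypothesis gives $|M|\le2$ for every limit of jumps from a compromise. Lemma 1 gives $Q(S)=0$. Hence $S=M=\{B,C\}$ and $\hat p_B=-\hat p_C$.

This pair was either initial or entered by an earlier jump. In the second case, Lemma 1 gives $\tilde\theta_{BC}\le2\pi/3$ in the limit at entry. A target $E$ in the wedge would have

$$\tilde\theta_{BE}+\tilde\theta_{EC}\le2^{1-\nu}\cdot\tfrac{2\pi}3<\pi,$$

and so a positive limiting field. For small $T$, the wedge is thus empty at entry in both cases.

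It stays empty. A silent target cannot share the bearing of an active one, since their fields would be equal. Nor can $\theta_{BC}$ reach $\pi$, since $J\le\cos$ would then give $h_B+h_C\le0$. At the last jump the wedges tend to a half-plane, so $BC$ is a hull edge.

For the last jump, the proof of Lemma 1 has $c\to-1$. At its stop, with suitable labels, $y\to\mathbf 1_{\{B\}}$ and all fields are bounded away from zero. Suppose that $A\ne B$. Continue until $\|y-\mathbf 1_{\{B\}}\|_\infty$ first equals a small fixed $\eta$.

Up to that point $\dot h_i=J_{iB}-h_i+O(\eta)$. So $h_B$ stays above a positive constant, and each $h_i$ with limiting $J_{iB}<0$ stays below a negative constant. Hence $y\to\mathbf 1_{\{B\}}+z$, where $z\ge0$, $\|z\|_\infty=\eta$, and $z$ is supported on targets $i\ne B$ with $\theta_{iB}\le\theta_0$. These targets are on one side of the edge, so their mutual angles are also at most $\theta_0$. All the couplings involved are nonnegative, and $\lim y^{\mathsf T}Jy\ge1+\eta^2$. This contradicts (A.1), since the jump ends at $Q(\{A\})=1$. So $A=B$.

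In both cases, the limit position is on a hull edge ending at $A$, and $\hat p_A$ points along the edge toward that end. The other hull neighbor $D$ of $A$ is silent in the new state, so $\theta_{AD}\ge\theta_0$. As in Appendix A, the exterior angle at $A$ is at least $\theta_{AD}$. Since there are finitely many targets, the theorem follows. $\square$

### D. Infinite series of bifurcations and random targets

We use the dynamics of Section VI. For a target $A$, let $\hat q_j$ be the unit vectors from $A$ to the other targets. Their torque at $A$ is

$$t_A(\psi)=\sum_{j:\ \hat q_j\cdot\hat e>0}\hat q_j\cdot\hat e^\perp .$$

We ignore the finitely many headings at which some $\hat q_j$ is abeam. Call $A$ *balanced* if $|t_A|\le1$ on an open arc of length $\pi/3$, or $t_A\le1$ everywhere, or $t_A\ge-1$ everywhere. An acute corner is balanced, because $t_A=0$ on its cone of outward normals.

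**Step 1. Infinitely many bifurcations in a finite length can accumulate only at a balanced target.**

Such a trajectory converges to a point. Near a point that is not a target, all the functions $Q(S)$ are Lipschitz, so the total change of $Q$ between bifurcations is finite. But each bifurcation adds at least one, and $Q\le k^2$. The limit is therefore a target $A$.

Lift $\psi$ continuously to the real line, including the turns made in avalanches. Whenever $\psi$ passes upward through a value, the total torque is nonnegative, and $A$ contributes at most one to it. So $t_A\ge-1$ at every heading that is passed upward infinitely often. Similarly, $t_A\le1$ at every heading passed downward infinitely often. Thus $A$ is balanced if $\psi\to\pm\infty$, or if $\limsup\psi-\liminf\psi\ge\pi/3$.

Otherwise all late headings lie in a closed arc $I$ of length $\ell<\pi/3$. Since $A-x$ is the integral of $\hat e$ over the rest of the trajectory, $\hat p_A$ also lies in $I$. So $A$ stays active, and some other target $j$ switches on and off infinitely often.

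At these flips the heading tends to the unique direction in $I$ perpendicular to $\hat q_j$. No other $\hat q_i$ is abeam there. The set $R$ of active targets other than $A$ and $j$ is thus the same at all late flips of $j$. By (4), $(\vec V_R+\hat p_A)\cdot\hat p_j$ is at least $0$ when $j$ switches on, and at most $-1$ when it switches off. Since $\vec V_R$ and $\hat p_j$ converge, $\hat p_A$ must vary by at least $1-o(1)$. This contradicts $2\sin(\ell/2)<1$.

**Step 2. For a fixed stable compromise $S$, at most one flow line tends to a given target $A$.**

We must have $A\in S$, since the animal recedes from silent targets. For a pair $\{A,B\}$, conservation of $|x-B|-|x-A|$ leaves only the ray beyond $A$.

Let $|S|\ge3$, and put $\vec W=\vec V_S-\hat p_A$. At $A$, let this vector have modulus $w$ and direction $\phi_0$. If $w=0$, a limit of $\hat p_A$ has nonnegative products with the active $\hat q_j$, and these products sum to zero. Those targets would be collinear with $A$, so $w>0$.

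Let $r=|x-A|$, and let $\phi$ be the direction of $\hat p_A$. After rescaling time by $r$, the flow is

$$r'=-r\,[1+w\cos(\phi-\phi_0)+O(r)],\qquad \phi'=w\sin(\phi-\phi_0)+O(r).$$

If $r\to0$, then $\phi$ tends to $\phi_0$ or to $\phi_0+\pi$. The first point is a hyperbolic saddle, with one incoming orbit in $r>0$. At the second, $\vec V_S\cdot\hat p_A\to1-w$ and $\vec V_S\cdot\vec W\to w(w-1)$. Stability makes both limits nonnegative. So $w=1$ and $\vec V_S\to0$, contrary to Lemma 2.

**Step 3. For almost every arrangement, these flow lines are reached only from a null set of positions.**

Fix $S$, $S'$ and $j$. Use as coordinates the position $x$ and the polar coordinates $(r_i,\phi_i)$ of the targets about it. Consider the region where $\vec V_S$ and $\vec V_{S'}$ are nonzero.

The function $h=h_j^S$ depends only on the angles. On $h=0$ we have $\partial h/\partial\phi_j=\pm|\vec V_S|\ne0$. By rotation invariance, some $i\ne j$ also has $\partial h/\partial\phi_i=\sin(\phi_j-\phi_i)\ne0$. The derivative of $h$ along the flow of $S'$ is

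$$\dot h=-\sum_l\frac{\partial h}{\partial\phi_l}\,\frac{\vec V_{S'}\cdot\hat p_l^\perp}{r_l}.$$

Since $\vec V_{S'}$ is not parallel to both $\hat p_i$ and $\hat p_j$, this has a nonzero derivative in $r_i$ or $r_j$. The set $h=\dot h=0$ is therefore a manifold of dimension $2k$. By Sard's theorem, its fiber over almost every arrangement is discrete.

For such an arrangement, each flow line of $S'$ contains only countably many bifurcation points of $S$ with $\vec V_S\ne0$. By Lemma 2, the remaining bifurcation points lie on a hull edge. A compromise formed there contains a target off the edge, so its flow is transversal to the edge, and these points are countable too.

Each bifurcation point ends finitely many flow lines. By induction on the number of bifurcations, the starts that lead to the flow lines of Step 2 lie on countably many curves.

**Step 4. With probability $1-O(k^{-1/6})$, no random target is balanced.**

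Take the unit disc and condition on $A$. Choose axes with $\hat e=(1,0)$, and write $A=(u,v)$. The mean torque of one other target is

$$\bar t=\frac1\pi\int_u^1(d_+-d_-)\,d\xi=-\frac{4v}\pi\int_u^1\frac{\sqrt{1-\xi^2}}{d_++d_-}\,d\xi ,$$

where $d_\pm\le2$ is the distance from $A$ to $(\xi,\pm\sqrt{1-\xi^2})$. If the heading makes an angle of at least $15^\circ$ with the line through $A$ and the center, then $|\bar t|\ge c_1|A|$ for an absolute constant $c_1>0$.

Consider the 24 headings that are multiples of $15^\circ$. Every open arc of length $\pi/3$ contains one that satisfies this angle condition, and both signs of $\bar t$ occur among those that do. If $|A|\ge k^{-1/3}$, Hoeffding's inequality therefore bounds the probability that $A$ is balanced by $O(e^{-c_2k^{1/3}})$.

Now let $|A|<k^{-1/3}$. We have

$$\int_\pi^{2\pi}t_A\,d\psi=-\int_0^\pi t_A\,d\psi=\sum_j\hat q_j\cdot(1,0).$$

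If $A$ is balanced, then either this sum has modulus at most $\pi$, or $|t_A|\le1$ at one of the 24 headings. Each of these quantities is a sum of $k-1$ independent, identically distributed, bounded terms whose variance is bounded below. By the Berry–Esseen theorem, each event has probability $O(k^{-1/2})$. The expected number of targets this close to the center is $k^{1/3}$, which proves the step.

**Proof of Theorem 4.** Suppose that no target is balanced and that the conclusion of Step 3 holds. There is no acute corner, so by Proposition 1, Lemma 2 and the exterior-angle argument of Appendix A, no decision occurs.

Between bifurcations the motion is the gradient descent of the convex, coercive function given by the sum of the distances to the active targets. It therefore ends at a target or at a bifurcation point. By Steps 2 and 3, every branch from almost every position has infinitely many bifurcations. By Step 1, its length is infinite. $\square$
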